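# The Limits of Averaging and Rounding for Replicable Learning of Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient replicable learners of Kalavasis, Karbasi, Larsen, Velegkas and Zhou (ICML, 2024) for $\tau$-margin halfspaces have two steps: they average weight vectors trained on independent batches, and they round a projection of the average to a random grid. We give nearly tight limits for both steps.

For averaging, we allow an arbitrary algorithm on each batch. For error $\epsilon\le 1/\log^2(1/\tau)$, we show that batches of size $\tau^{-2+o(1)}$ are necessary even if there are infinitely many of them. Below size $\epsilon^{-1}\tau^{-2+o(1)}$, the margin of the expected weight vector collapses to $\exp(-\tau^{-2+o(1)})$. The proof embeds a fault-tolerant secret-sharing scheme in a large-margin distribution.

For rounding, we allow an arbitrary statistic and an arbitrary decoder. Obtaining $\rho$-replicability by rounding $k$ numbers requires $\Omega(\epsilon^{-1}\tau^{-6}\rho^{-2}/\log k)$ samples.

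We give algorithms that nearly match each bound. In particular, an average of SVMs trained on batches of size $n$ has error $O(1/(\tau^2n))$, which answers a question of Kalavasis et al.

## 1 Introduction

A learning experiment is easiest to verify when repeating it on fresh data returns the same model. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] made this a formal property of algorithms.

**Definition 1.1** (Replicability [ILPS22]). An algorithm $\mathcal A$ that takes $m$ samples is $\rho$-replicable if $\Pr[\mathcal A(S,r)\ne\mathcal A(S',r)]\le\rho$ for every distribution $\mathcal D$. Here $S,S'\sim\mathcal D^m$ are independent, and the random seed $r$ is shared.

We study this requirement for linear classification with a margin.

**Definition 1.2** (Margin and Margin Error). A distribution $\mathcal D$ on $(\mathbb R^d\setminus\{0\})\times\{\pm1\}$ has margin $\tau$ if some unit vector $w^\star$ satisfies $y\langle w^\star,x\rangle\ge\tau\|x\|$ on its support. For $w\in\mathbb R^d$ and $\gamma\ge0$, let
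$$\mathrm{err}_\gamma(w)=\Pr_{(x,y)\sim\mathcal D}\big[y\langle w,x\rangle\le\gamma\|x\|\big].$$

Kalavasis et al. [KKLVZ24] gave the first replicable learners for this problem whose sample size does not depend on $d$. Their two polynomial-time algorithms follow one template.

1. **Average.** Run SVM or SGD on each of $B$ independent batches of $n$ examples, and let $z$ be the average of the resulting unit vectors.
2. **Round.** Draw a shared Johnson–Lindenstrauss (JL) matrix $A\in\mathbb R^{k\times d}$. Round $Az$ to a point $b$ of a shared random grid using the Alon–Klartag scheme [AK17], and output $A^\top b/\|A^\top b\|$.

Up to logarithmic factors, the two algorithms use $\epsilon^{-1}\tau^{-7}\rho^{-2}$ and $\epsilon^{-2}\tau^{-6}\rho^{-2}$ samples. A third algorithm, with running time exponential in $\tau^{-2}$, uses $\epsilon^{-1}\tau^{-4}\rho^{-2}$. The authors ask whether the last bound can be reached efficiently. They also ask whether their bound $\widetilde O(1/(\tau^3n))$ on the error of the SVM average can be lowered to $\widetilde O(1/(\tau^2n))$.

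The template appears to leave considerable freedom. One could run a better algorithm on each batch, use many smaller batches, or round a different statistic. Standard lower bounds do not rule out small batches. The usual hard distribution is supported on $\tau^{-2}$ orthogonal vectors, and there the expectation of $yx$ classifies perfectly. So batches of size one suffice for it.

**Table 1.** Prior bounds and our results. The second and third rows assume $\epsilon\le1/\log^2(1/\tau)$. The upper bound in the last row is for $d=\lceil\tau^{-2}\rceil$ and $\mathrm{polylog}(1/(\epsilon\tau))\le\log k\le\tau^{-2}$.

| Quantity | [KKLVZ24] | This work |
|---|---|---|
| Error of the SVM average | $\widetilde O(\tau^{-3}/n)$ | $O(\tau^{-2}/n)$ |
| Batch size for an average with margin $\tau^{O(1)}$ | $\widetilde O(\min\{\epsilon^{-1}\tau^{-3},\epsilon^{-2}\tau^{-2}\})$ | $\epsilon^{-1}\tau^{-2+o(1)}$ |
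| Batch size with unlimited batches | as above | $\tau^{-2+o(1)}$ |
| Samples when $k$ is polynomial | $\widetilde O(\rho^{-2}\min\{\epsilon^{-1}\tau^{-7},\epsilon^{-2}\tau^{-6}\})$ | $\widetilde\Theta(\epsilon^{-1}\tau^{-6}\rho^{-2})$ |
| Samples for general $k$ | — | $\widetilde\Theta(\epsilon^{-1}\tau^{-6}\rho^{-2}/\log k)$ |

### 1.1 Our Contribution

Throughout, $c$ and $C$ denote small and large positive absolute constants, which we do not optimize. Logarithms are natural. The notation $\widetilde O$ hides factors polylogarithmic in $1/(\epsilon\tau\rho\delta)$, where $\delta$ is the failure probability.

**Averaging.** We first replace the SVM by an arbitrary algorithm.

**Definition 1.3** (Local Rule). A local rule is any map $g$, possibly using private randomness, from $n$ labeled examples to the unit ball of $\mathbb R^d$. We write $z_B$ for the average of its outputs on $B$ independent batches, and $\bar g=\mathbf E[g(S)]$ for the limit as $B\to\infty$.

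Scaling a vector by a positive number does not change its halfspace. The definition therefore includes averages in which each batch chooses its own bounded weight, as well as bias corrections computed within a batch.

**Theorem 1.4** (Lower Bound for Averaging). *Let $\tau,\epsilon\le c$, $\epsilon\le1/\log^2(1/\tau)$ and $d\ge\tau^{-2}$. Put*
$$\Lambda=\exp\Big(C+\frac{C\log(1/\tau)}{\log\log(1/\epsilon)}\Big),\qquad q=\begin{cases}0&\text{if }n\le 1/(\Lambda\tau^2),\\ (\Lambda n\epsilon\tau^2)^{1/(\Lambda\tau^2)}&\text{otherwise.}\end{cases}$$
*For every local rule with $n<1/(\Lambda\epsilon\tau^2)$, there is a distribution with margin $\tau$ on which:*

1. *$\mathrm{err}_{2q}(\bar g)>\epsilon$;*
2. *for every $B$, we have $\mathrm{err}_{2q+2/\sqrt B}(z_B)>\epsilon$ with probability at least $1/2$;*
3. *for every sufficiently large $B$, we have $\mathrm{err}_0(z_B)>\epsilon$ with probability at least $(1-q)^B/3$.*

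The loss $\Lambda$ is $\tau^{-o(1)}$ as $\tau\to0$. It is a constant if $\epsilon\le\exp(-\tau^{-\alpha})$ for a fixed $\alpha>0$.

When $q=0$, the theorem says that every local rule is biased: its expected output misclassifies more than an $\epsilon$ fraction of some population. When $q>0$, the margin that the rounding step must preserve is at most $2q$. Part 3 needs no margin. It shows that a fixed rule needs about $\log(1/\delta)/q$ batches as $\delta\to0$.

Both thresholds on $n$, and the exponent of $q$, are tight up to $\Lambda$.

**Theorem 1.5** (Matching Local Rules). *The following hold for every distribution with margin $\tau$.*

1. *If $g$ returns the maximum-margin unit vector, then $\mathbf E[\mathrm{err}_{\tau/2}(z_B)]\le 4/(\tau^2(n+1))$ for all $n$ and $B$.*
2. *If $8/\tau^2\le n<4/(\epsilon\tau^2)$, a local rule depending only on $n,\epsilon,\tau$ has $\mathrm{err}_\gamma(\bar g)\le\epsilon$ for $\gamma=\frac\tau4(n\epsilon\tau^2/4)^{8/\tau^2}$.*

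Part 1 answers the question about the SVM average. Part 2 shows that, with enough batches, the batch size need not depend on $\epsilon$.

**Rounding.** Next we drop the averaging step and allow any computation before and after the rounding.

**Definition 1.6** (Rounding Learner). A $k$-rounding learner works as follows.

- It computes any statistic $z\in\mathbb R^{d'}$ of its $m$ examples, in any dimension $d'$, without shared randomness.
- It applies a shared matrix $A\in\mathbb R^{k\times d'}$, which is either fixed or has i.i.d. centered Gaussian or scaled Rademacher entries.
- It rounds $Az$ to a point $b$ by the Alon–Klartag scheme, with any grid width.
- It outputs any classifier determined by $b$ and the seed.

The learner is *$\rho$-stable* if, on every distribution with margin $\tau$, two executions obtain the same $b$ with probability at least $1-\rho$.

Both efficient algorithms of [KKLVZ24] are $\rho$-stable rounding learners.

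**Theorem 1.7** (Lower Bound for Rounding). *Let $\epsilon,\tau,\rho\le c$ and $d\ge\tau^{-2}$. Suppose that a $\rho$-stable $k$-rounding learner has error at most $\epsilon$ with probability at least $3/4$ on every distribution with margin $\tau$. Then*
$$m\ \ge\ \frac{c}{\epsilon\,\tau^6\rho^2\log(ek)}.$$

A rounding learner that matches the exponential-time algorithm of [KKLVZ24] must therefore round $\exp(\widetilde\Omega(\tau^{-2}))$ numbers. The trade-off is tight up to logarithmic factors.

**Theorem 1.8** (Matching Rounding Learners).

1. *Algorithm 1 of [KKLVZ24], run with the maximum-margin SVM on batches of size $\widetilde O(\epsilon^{-1}\tau^{-2})$, keeps its guarantees and uses $\widetilde O(\epsilon^{-1}\tau^{-6}\rho^{-2})$ samples.*
2. *Let $d=\lceil\tau^{-2}\rceil$ and $1\le\ell\le d$. There is a learner as in Theorem 1.7 with $\log k=\widetilde O(\ell)$ and $m=\widetilde O(\epsilon^{-1}\tau^{-6}\rho^{-2}/\ell)$.*

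Our lower bounds are unconditional, but they concern the two steps of the template. They do not apply to every polynomial-time replicable learner.

### 1.2 Related Work

**Replicability.** Randomized rounding was introduced to this area in [ILPS22]. Boxes are known to be less stable than foams when the vector to be rounded is given [KORW12]. Theorem 1.7 shows that no choice of statistic or decoder recovers this loss when $k$ is polynomial.

Hopkins et al. [HIKLY24] derived replicability lower bounds from isoperimetry, and we use that idea. Lower bounds for unrestricted replicable PAC learners appear in [BGH+23, LMPS26]. For our problem, such bounds cannot exceed $\widetilde O(\epsilon^{-1}\tau^{-4}\rho^{-2})$, by the third algorithm of [KKLVZ24]. A one-dimensional version of the family in Section 4 appears in [Zha26].

**Parameter averaging.** The closest results to Theorem 1.4 that we know concern specific local rules. Averaged Perceptrons can fail on separable data [MHM10]. Averaged empirical risk minimizers and a bias correction were analyzed in [ZDW13], and counterexamples for both appear in [SSZ14].

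Dagan and Feldman [DF20] proved exponential lower bounds for non-interactive learning of large-margin halfspaces under privacy or communication constraints. They allow any aggregation of single-example messages and bound the number of users. Theorem 1.4 restricts the aggregation to averaging, but allows batches of almost the full sample complexity and infinitely many of them.

**Techniques.** The link between secret sharing and polynomial degree is developed in [BIVW16]. We use secret sharing from codes [Mas93], distance amplification by expanders [AEL95], and linear inequalities in the spirit of LP decoding [FWK05]. The leave-one-out inequality in Section 5 is known [JH99, Zha03], and we include its short proof. The second part of Theorem 1.8 applies correlated sampling [KT02] block by block.

## 2 The Main Tool: Secret Sharing with a Margin

We construct distributions that hide a sign $\sigma$. A small batch is exactly independent of $\sigma$, yet every accurate halfspace has a coordinate whose sign is $\sigma$. An average cannot produce this coordinate, because its expectation is that of a single batch.

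Set $\kappa=2^{16}$. Fix a multiple $r\ge20\kappa$ of $\kappa$ and an integer $T\ge1$, and let $N=r(2r/\kappa)^{T-1}$.

**Proposition 2.1** (Hiding a Sign). *Suppose that*
$$\tau\le\frac{40^{-T}}{600\sqrt N},\qquad\epsilon\le\frac{8^{-r}}{8000\,T}.\tag{2.1}$$
*There are a random assignment $Y$ with finite support, a uniform sign $\sigma=\sigma(Y)$, distributions $\mathcal D_Y$ in dimension at most $3N$, and a coordinate "root" with the following properties.*

1. *(Privacy.) Each example is a "leaf example" with probability $4000\epsilon$, independently of $Y$. Conditioned on containing at most $40^{-T}N$ leaf examples, a batch is independent of $\sigma$.*
2. *(Margin.) Every $\mathcal D_Y$ has margin $\tau$.*
3. *(Soundness.) If $\gamma\ge0$ and $\mathrm{err}_\gamma(w)\le\epsilon$ under $\mathcal D_Y$, then $\sigma w_{\rm root}>\gamma/2$.*

The rest of this section proves the proposition.

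**Description of the circuit.** Lemma A.1 gives a binary linear code of length $r+\kappa$ whose distance and dual distance exceed $r/10$. Write its symbols as $\pm1$. Call $\kappa$ of its positions *outputs* and the other $r$ positions *inputs*. Since $\kappa\le r/20$:

- **(C1)** In a uniform codeword, the outputs together with any $r/20$ or fewer inputs are independent uniform signs.
- **(C2)** Distinct codewords differ in at least $r/20$ inputs.

We arrange *wires* in levels $0,\dots,T$. A *gate* at level $i<T$ is a copy of the code. Its outputs are attached to wires of level $i$, and its inputs are $r$ new wires of level $i+1$.

Level $0$ has one wire, the *root*, and one gate, all of whose outputs are attached to the root. For $1\le i<T$, identify the $N_i$ wires of level $i$ with the edges of the $\kappa$-regular bipartite expander of Lemma A.2, with $N_i/\kappa$ vertices on each side. Put a gate at each vertex and attach its outputs to the incident edges. Thus $N_1=r$ and $N_{i+1}=(2r/\kappa)N_i$. The $N_T=N$ wires of the last level are the *leaves*.

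To sample $Y$, give the root a uniform sign $\sigma$ and proceed level by level. Each gate independently draws a uniform codeword that agrees with the values of its outputs, which is possible by (C1). It assigns the remaining symbols to its inputs.

**Description of the distribution.** There is a coordinate $w_e$ for each wire $e$, and one more coordinate $w_\circ$. The dimension is at most $2+2N\le3N$. Let $\eta=40^{-T}/4$. We use three kinds of linear forms in $w$.

- The *anchor form* is $w_\circ$.
- The *leaf form* of a leaf $f$ is $\eta w_\circ-(w_\circ-Y_fw_f)$.
- For each gate, each codeword $a$, each output $e$, and each set $I$ of at least $39r/40$ inputs, there is a *gate form*
$$\eta w_\circ+\frac{40}r\sum_{f\in I}(w_\circ-a_fw_f)-(w_\circ-a_ew_e).\tag{2.2}$$

By (C2), there are at most $2^r$ codewords. A gate therefore has at most $\kappa4^r\le8^r$ forms. Only the leaf forms depend on $Y$.

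To sample from $\mathcal D_Y$, choose the anchor form with probability $1/4$ and a uniform leaf form with probability $4000\epsilon$. With the remaining probability, which is at least $1/2$, choose a uniform level of gates, a uniform gate at that level, and a uniform form of that gate. Write the chosen form as $\langle w,x\rangle$, and output $(sx,s)$ for an independent uniform sign $s$. A vector $w$ errs on this example exactly when the form is nonpositive at $w$. We then say that the form is *violated*.

**Privacy.** Let $Q$ be a set of wires at level $i+1\ge2$. Call a gate of level $i$ *exposed* if more than $r/20$ of its inputs lie in $Q$. Let $Q'$ consist of the outputs of the exposed gates, so that $|Q'|\le(20\kappa/r)|Q|$.

Condition on all values at levels up to $i$. By (C1), the inputs in $Q$ of each unexposed gate are uniform. Hence the conditional law of $Y_Q$ depends only on $Y_{Q'}$.

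Start with at most $40^{-T}N$ leaves and repeat this step. We reach a set of at most
$$(20\kappa/r)^{T-1}\,40^{-T}N=r/40$$
wires at level 1. Their values are independent of $\sigma$ by (C1). The choices of leaves, gate forms and signs in a batch are independent of $Y$. Given these choices, the batch depends only on the values of the chosen leaves. This proves Part 1.

**Margin.** Take $w_\circ=1$ and $w_e=Y_e$ for every wire. The anchor form equals $1$, and each leaf form equals $\eta$. If $a$ is the codeword drawn by a gate, then (2.2) equals $\eta$.

Any other codeword disagrees with $Y$ on at least $r/40$ wires of $I$, by (C2). The middle term of (2.2) is then at least $2$, and the subtracted term is at most $2$. So every form is at least $\eta$.

The coefficient vector of each form has norm at most $1+80+2=83$, and $\|w\|\le\sqrt{3N}$. The margin is therefore at least $\eta/(83\sqrt{3N})\ge\tau$.

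**Soundness.** Suppose that $\mathrm{err}_\gamma(w)\le\epsilon$. The anchor has mass $1/4$, so $w_\circ>\gamma\ge0$. Put $\zeta=1/4000$. At most a $\zeta$ fraction of the leaf forms are violated. At each level, the fraction of gates with a violated form is at most $2T8^r\epsilon\le\zeta$.

Define good wires and gates from the leaves upward:

- A leaf is good if its form is not violated.
- A gate is good if none of its forms is violated and at least $39r/40$ of its inputs are good.
- Any other wire is good if it is an output of some good gate.

We claim that at most a $\zeta$ fraction of the wires are bad at each level $i\ge1$. This holds at the leaves. If it holds at level $i+1$, Markov's inequality shows that the fraction $u$ of bad gates at level $i$ is at most $40\zeta+\zeta=41\zeta$. A wire of level $i$ is bad only if both its endpoints are. By Lemma A.2, the fraction of bad wires is at most
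$$u^2+\frac u{128}\le41\zeta\Big(\frac{41}{4000}+\frac1{128}\Big)<\zeta .$$
This proves the claim. The single gate at level 0 has no violated form, so that gate and the root are good.

Now let $E_T=\eta$ and $E_i=40E_{i+1}+\eta$. We show that every good wire $e$ at level $i$ satisfies
$$w_\circ-Y_ew_e\le E_iw_\circ .$$
For a leaf, this follows from its form. Otherwise take a good gate with output $e$. Apply (2.2) with $a$ equal to the codeword drawn by that gate and $I$ equal to its set of good inputs. The form is positive, and each of the at most $r$ summands is at most $E_{i+1}w_\circ$. The inequality follows by induction.

Finally, $E_0\le2\cdot40^T\eta=1/2$. Hence $\sigma w_{\rm root}\ge w_\circ/2>\gamma/2$. ∎

## 3 The Lower Bound for Averaging: Theorem 1.4

Each level of the circuit multiplies its size by $\Theta(r)$, while losing only a constant factor in the ratio of privacy to inverse squared margin. We therefore take $r$ as large as $\epsilon$ permits.

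**Choice of parameters.** Let $R=\frac1{10}\log(1/\epsilon)$ and $T=\lceil2\log(1/\tau)/\log R\rceil$. Then
$$\min\{\tau^{-2},\sqrt R\}\le\tau^{-2/T}\le R.$$
Put $C_1=(40\cdot600)^2$, and let $r$ be the largest multiple of $\kappa$ that is at most $\tau^{-2/T}/C_1$. When $\epsilon$ and $\tau$ are small enough, $r\ge20\kappa$ and $r\ge\tau^{-2/T}/(2C_1)$.

The first condition in (2.1) holds because $N\le r^T\le C_1^{-T}\tau^{-2}$. For the second, note that $8^r\le\epsilon^{-1/4}$ and $T\le1+2\log(1/\tau)\le3\epsilon^{-1/2}$. Thus $8000\,T8^r\epsilon\le24000\,\epsilon^{1/4}\le1$. Also $3N\le\tau^{-2}\le d$, so we may pad the examples with zeros.

Since $N\ge(r/\kappa)^T$, the privacy threshold satisfies
$$\Delta:=40^{-T}N\ge(80\kappa C_1)^{-T}\tau^{-2}\ge\frac{4000e}{\Lambda\tau^2},$$
provided that the constant in $\Lambda$ is large enough.

Call a batch *poor* if it has at most $\Delta$ leaf examples. If $n\le1/(\Lambda\tau^2)$, every batch is poor. Otherwise, the Chernoff bound and $\Lambda n\epsilon\tau^2<1$ give
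$$\Pr[\text{not poor}]\le\Big(\frac{4000e\,n\epsilon}{\Delta}\Big)^{\Delta}\le(\Lambda n\epsilon\tau^2)^\Delta\le q.$$

**Choice of the distribution.** Let $X=\sigma\,g(S)_{\rm root}\in[-1,1]$. Being poor is independent of $Y$, and a poor batch is independent of $\sigma$. Hence $\mathbf E[X\mid\text{poor}]=0$ when $Y$ is random. Fix a value of $Y$ for which
$$\mathbf E[X\mid\text{poor}]\le0.$$
Under this $\mathcal D_Y$, we have $\mathbf E X\le q$.

**Failure of the average.** Since $\sigma\bar g_{\rm root}\le q$, soundness gives $\mathrm{err}_{2q}(\bar g)>\epsilon$. This is Part 1.

The variable $\sigma(z_B)_{\rm root}$ has mean at most $q$ and variance at most $1/B$. By Cantelli's inequality, it is at most $q+1/\sqrt B$ with probability at least $1/2$. Soundness gives Part 2.

All $B$ batches are poor with probability at least $(1-q)^B$. Conditioned on this event, $\sigma(z_B)_{\rm root}$ is an average of i.i.d. bounded variables with nonpositive mean. For large $B$, it is nonpositive with probability at least $1/3$. This is immediate if the variance is zero, and follows from the central limit theorem otherwise. Soundness with $\gamma=0$ gives Part 3. ∎

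## 4 The Lower Bound for Rounding: Theorem 1.7

An accurate output must carry $\Omega(\tau^{-2})$ bits of information about the distribution. We show that a stable rounding of $k$ numbers carries only $O(1+\rho\tau\sqrt{\epsilon m\log(ek)})$ bits.

**Description of the rounding.** Rescale $z$ so that the grid width is 1. The Alon–Klartag scheme draws independent uniform offsets and thresholds $o,u\in[0,1]^k$. It maps $v$, almost surely, to $o+\lfloor v-o+u\rfloor$.

Given the seed, the rounded point $b$ is therefore in bijection with $\lfloor Az+\xi\rfloor$, where $\xi=(u-o)\bmod1$ is uniform on $[0,1)^k$. Coordinate $j$ separates $v$ from $v'$ with probability $\min\{1,|v_j-v_j'|\}$, independently over $j$. Hence
$$\tfrac12\min\{1,\|v-v'\|_1\}\le\Pr_\xi\big[\lfloor v+\xi\rfloor\ne\lfloor v'+\xi\rfloor\big]\le\|v-v'\|_1.\tag{4.1}$$

**Description of the distributions.** Let $h=\lfloor\tau^{-2}\rfloor-1$ and $a=20\epsilon/h$, and fix orthonormal vectors $e_0,\dots,e_h$. For $\theta\in[-1,1]^h$, let $\mathcal D_\theta$ put mass $a\theta_i^2$ on $(e_i,\operatorname{sgn}\theta_i)$ and the remaining mass on $(e_0,+1)$. Its margin is at least $1/\sqrt{h+1}\ge\tau$.

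Since $a\|\theta\|^2\le1/2$, the vectors of square roots of the probabilities satisfy $\|\sqrt{\mathcal D_\theta}-\sqrt{\mathcal D_{\theta'}}\|^2\le2a\|\theta-\theta'\|^2$. Subadditivity of squared Hellinger distance gives
$$d_{\rm TV}(\mathcal D_\theta^m,\mathcal D_{\theta'}^m)\le L\|\theta-\theta'\|,\qquad L=\sqrt{2am}.\tag{4.2}$$

**Stability forces concentration.** Define the seminorm $\nu(v)=\mathbf E_A\|Av\|_1$. For each permitted kind of matrix, Khintchine's and Minkowski's inequalities give $\mathbf E\|Av\|_1^2\le2\nu(v)^2$. By the Paley–Zygmund inequality, $\|Av\|_1\ge\nu(v)/2$ with probability at least $1/8$.

Fix $\theta$, and let $z,z'$ be the statistics of two executions. They are independent of the seed, so (4.1) and stability imply
$$\mathbf E\min\{1,\nu(z-z')\}\le32\rho.$$
By fixing $z'$ and using Markov's inequality, we find a point $z_\theta$ such that the event
$$G=\{\nu(z-z_\theta)\le\rho'\},\qquad\rho'=320\rho<1,$$
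has probability at least $0.9$.

**A slowly varying center.** Fix $A$ and a coordinate $j$. Let $F_\theta(t)=\Pr_\theta[(Az)_j>t]$ and $\Psi(s)=\min\{1,\max\{0,2s-1/2\}\}$. The interquartile mean of $(Az)_j$ is
$$\varphi_j(\theta)=\int_{\mathbb R}\big(\Psi(F_\theta(t))-\mathbf 1[t<0]\big)\,dt.$$
There are finitely many possible samples, so the integrand vanishes outside a bounded interval that does not depend on $\theta$. By (4.2), it is $2L$-Lipschitz in $\theta$. It is locally constant in $\theta$ wherever $F_\theta(t)\notin[1/4,3/4]$. Thus $\varphi_j$ is Lipschitz, and wherever it is differentiable,
$$\|\nabla\varphi_j(\theta)\|\le2L\cdot\big|\{t:1/4\le F_\theta(t)\le3/4\}\big|.$$

Let $s_j=\mathbf E_z[\mathbf 1_G\,|(A(z-z_\theta))_j|]$. By Markov's inequality, $(Az)_j$ lies within $10s_j$ of $(Az_\theta)_j$ with probability at least $0.8$. It follows that
$$|\varphi_j(\theta)-(Az_\theta)_j|\le10s_j,\qquad\|\nabla\varphi_j(\theta)\|\le40Ls_j.$$
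Moreover, $\mathbf E_A\sum_js_j=\mathbf E[\mathbf 1_G\,\nu(z-z_\theta)]\le\rho'$. In particular, $\mathbf E[\mathbf 1_G\|Az-\varphi(\theta)\|_1]\le11\rho'$.

From now on, let $\theta$ be uniform on $[-1,1]^h$, and put $J=\lfloor\varphi(\theta)+\xi\rfloor$. The preceding bounds and (4.1) give
$$\mathbf E_{A,\theta}\sum_{j=1}^k\|\nabla\varphi_j(\theta)\|\le40L\rho',\qquad\Pr\big[\lfloor Az+\xi\rfloor\ne J\big]\le0.1+11\rho'.\tag{4.3}$$

**Accuracy forces entropy.** A fixed classifier $f$ has error at least $a\sum_i\theta_i^2\,\mathbf 1[f(e_i)\ne\operatorname{sgn}\theta_i]$ under $\mathcal D_\theta$. The summands are independent, lie in $[0,1]$, and have mean at least $1/6$. Error at most $\epsilon$ requires their average to be at most $1/20$. By Hoeffding's inequality, this has probability at most $e^{-h/40}$ over $\theta$.

By (4.3), the classifier decoded from $J$ and the seed has error at most $\epsilon$ with probability at least $3/4-0.1-11\rho'\ge1/2$. Fano's inequality (Lemma A.3) gives
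$$H(J\mid\text{seed})\ge h/80-\log2.\tag{4.4}$$

**Stability limits entropy.** The next lemma is proved in Appendix B.

**Lemma 4.1** (Entropy of a Rounded Function). *Let $f:[-1,1]^h\to\mathbb R$ be Lipschitz, and let $\theta\in[-1,1]^h$ and $\xi\in[0,1)$ be independent and uniform. For every $M\ge1$,*
$$H\big(\lfloor f(\theta)+\xi\rfloor\mid\xi\big)\le C\sqrt M\;\mathbf E\|\nabla f\|+4e^{-M}.$$

Apply the lemma to each $\varphi_j$ with $M=\log(ek)$, sum over $j$, and average over $A$. Together with (4.3) and (4.4), this yields
$$h/80-3\le40C\rho'L\sqrt{\log(ek)}.$$
Since $L^2=40\epsilon m/h$ and $h$ is large, we obtain $m\ge ch^3/(\epsilon\rho^2\log(ek))$. ∎

## 5 Matching Local Rules: Theorem 1.5

Replace each example $(x,y)$ by the unit vector $yx/\|x\|$, again written $x$. For a sample $S$, let $v_S$ be the shortest vector with $\langle v_S,x\rangle\ge1$ for all $x\in S$. Then $\|v_S\|\le1/\tau$, and the maximum-margin unit vector is $w_S=v_S/\|v_S\|$.

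If $S'=S\cup\{x\}$, then $v_{S'}$ is feasible for $S$. Hence
$$\langle v_S,v_{S'}-v_S\rangle\ge0,\qquad\|v_{S'}-v_S\|\ge(1-\langle v_S,x\rangle)_+.\tag{5.1}$$

**Correctness of the SVM average.** The analysis in [KKLVZ24] counts the batches that violate the margin at a point. We instead bound the size of the violations.

Take examples $x_1,\dots,x_{n+1}$. Let $v,w$ be the solutions for all of them, and $v_{-i},w_{-i}$ the solutions without $x_i$. By duality, $v=\sum_i\alpha_ix_i$, where $\alpha_i\ge0$ and $\langle v,x_i\rangle=1$ whenever $\alpha_i>0$. In particular, $\sum_i\alpha_i=\|v\|^2$. Using (5.1),
$$\|v-v_{-i}\|^2\le\langle v,v-v_{-i}\rangle=\sum_j\alpha_j(1-\langle v_{-i},x_j\rangle)\le\alpha_i(1-\langle v_{-i},x_i\rangle)\le\alpha_i\|v-v_{-i}\|.$$
So $\|v-v_{-i}\|\le\alpha_i$, and therefore $\|w-w_{-i}\|\le2\alpha_i/\|v\|$. Since $\langle w,x_i\rangle\ge\tau$,
$$\sum_i(\tau-\langle w_{-i},x_i\rangle)_+\le\sum_i\|w-w_{-i}\|\le2\|v\|\le2/\tau.$$
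By exchangeability,
$$\mathbf E_{S,x}(\tau-\langle w_S,x\rangle)_+\le\frac2{\tau(n+1)}.\tag{5.2}$$
This loss is convex in the weight vector, so the same bound holds for $z_B$. Markov's inequality proves Part 1.

**Description of the weighted rule.** For Part 2, we favor batches whose empirical margin is small. Set
$$\lambda=8\log\frac4{n\epsilon\tau^2}>0,\qquad\omega=\frac\lambda{\tau^2n}\le\frac\lambda8,\qquad W=\sum_{j=1}^ne^{-\omega j}.$$
Let $v_j$ be the solution for the first $j$ examples, and define
$$g(S)=\frac{\tau e^{-\lambda/\tau^2}}W\sum_{j=1}^ne^{-\omega j+\lambda\|v_j\|^2}\,v_j .$$
This vector has norm at most 1. On samples that do not have margin $\tau$, let $g=0$.

**Correctness of the weighted rule.** Put $Z_j=\mathbf Ee^{\lambda\|v_j\|^2}\in[1,e^{\lambda/\tau^2}]$ and $Z=\sum_{j=1}^ne^{-\omega j}Z_j\ge W$. Let $\widetilde{\mathbf E}$ denote expectation over $(j,S)$ with weights $e^{-\omega j+\lambda\|v_j\|^2}/Z$, together with a fresh example $x$. Write $t=(1-\langle v_j,x\rangle)_+$.

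By (5.1), adding $x$ increases $\|v_j\|^2$ by at least $t^2$. Since $e^{-\omega n}Z_{n+1}\le1\le Z_1$,
$$\widetilde{\mathbf E}\,e^{\lambda t^2}\le\frac1Z\sum_{j=1}^ne^{-\omega j}Z_{j+1}=\frac{e^\omega Z-Z_1+e^{-\omega n}Z_{n+1}}Z\le e^\omega.$$
For all $t\ge0$, we have $e^{\lambda t^2}-1\ge\lambda e^{\lambda/4}(t-1/2)_+$. So $\tilde v=\widetilde{\mathbf E}\,v_j$ satisfies, by convexity,
$$\mathbf E_x\big(\tfrac12-\langle\tilde v,x\rangle\big)_+\le\frac{e^\omega-1}{\lambda e^{\lambda/4}}\le\frac{e^{\omega-\lambda/4}}{\tau^2n}\le\frac{e^{-\lambda/8}}{\tau^2n}=\frac\epsilon4.$$
Thus $\mathrm{err}_{1/4}(\tilde v)\le\epsilon$. Finally, $\bar g=\tau e^{-\lambda/\tau^2}(Z/W)\,\tilde v$, and the scalar factor is at least $4\gamma$. ∎

The proof of Theorem 1.8 builds on (5.2) and appears in Appendix C.

## 6 Conclusion

The first algorithm of [KKLVZ24] needs only $\widetilde O(\epsilon^{-1}\tau^{-6}\rho^{-2})$ samples, and both of its steps are then close to optimal. No statistic or decoder saves more than logarithmic factors while polynomially many numbers are rounded. For small $\epsilon$, no local rule permits substantially smaller batches without an exponential loss in margin.

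Theorem 1.4 leaves three questions open. We do not know whether it extends to constant $\epsilon$, or whether $\Lambda$ can be made polylogarithmic. We also do not know whether a local rule tuned to one finite $B$ can do better when only constant confidence, and no margin, is required.

## A Deferred Tools

**Lemma A.1** (Codes). *For every $\ell\ge100$, some binary linear code of length $\ell$ has distance and dual distance greater than $\ell/10$. Any $\ell/10$ or fewer coordinates of a uniform codeword are then independent and uniform.*

*Proof.* Choose a uniform subspace of dimension $\lfloor\ell/2\rfloor$. There are at most $2^{0.47\ell}$ nonzero words of weight at most $\ell/10$. Each lies in the subspace or its dual with probability at most $2\cdot2^{-\lfloor\ell/2\rfloor}$, so a union bound gives the code. A set of coordinates is uniform exactly when it supports no nonzero dual word. ∎

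**Lemma A.2** (Expanders). *For $\kappa=2^{16}$ and every $s\ge2$, there is a $\kappa$-regular bipartite multigraph with $s$ vertices on each side in which any $u$ fraction of the vertices spans at most a $u^2+u/128$ fraction of the edges.*

*Proof.* By [MSS15], there is a $\kappa$-regular bipartite multigraph of this size whose nontrivial eigenvalues have absolute value at most $2\sqrt{\kappa-1}\le\kappa/128$. Suppose that the set has densities $u_1,u_2$ on the two sides, with $u_1+u_2=2u$. The expander mixing lemma bounds the fraction of edges by $u_1u_2+\sqrt{u_1u_2}/128\le u^2+u/128$. ∎

**Lemma A.3** (Fano). *Let $\theta$ and $r$ be independent, and let $J$ be discrete. Suppose that an event determined by $(\theta,J,r)$ has probability at least $1/2$. Suppose also that, for every fixed value of $(J,r)$, it has probability at most $p$ under the marginal law of $\theta$. Then $H(J\mid r)\ge\frac12\log(1/p)-\log2$.*

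*Proof.* We have $H(J\mid r)\ge I(\theta;J,r)$. Apply the data processing inequality for relative entropy to the indicator of the event. ∎

**Lemma A.4** (Isoperimetry). *Let $f$ be Lipschitz on $[-1,1]^h$ with the uniform measure, and let $\mu(t)=\min\{\Pr[f\ge t],\Pr[f<t]\}$. Then*
$$\int_{\mathbb R}\mu(t)\sqrt{\log(1/\mu(t))}\,dt\le C\,\mathbf E\|\nabla f\|.$$

*Proof.* By Gaussian isoperimetry [Bor75, ST78], a set of standard Gaussian measure $\mu$ or $1-\mu$, with $\mu\le1/2$, has boundary measure at least $c\mu\sqrt{\log(1/\mu)}$. The co-area formula then gives the inequality for the Gaussian measure. Let $\Phi$ be the normal distribution function. The coordinatewise map $t\mapsto2\Phi(t)-1$ is 1-Lipschitz and sends the Gaussian measure to the uniform measure on the cube. Compose $f$ with this map. ∎

## B Details for Section 4

*Proof of Lemma 4.1.* Fix $\xi$, and let $\mu$ be as in Lemma A.4. The value $\lfloor f+\xi\rfloor$ is determined by the indicators $\mathbf 1[f\ge t]$ for $t\in\mathbb Z-\xi$. Write $\psi(t)=\mu(t)\sqrt{\log(1/\mu(t))}$.

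If $\mu(t)\ge e^{-M}$, the indicator at $t$ has entropy at most $2\mu(t)\log(1/\mu(t))\le2\sqrt M\,\psi(t)$.

Each remaining threshold is either *high*, with $\Pr[f\ge t]<e^{-M}$, or *low*, with $\Pr[f<t]<e^{-M}$. Let $Z_+$ count the high thresholds with $f\ge t$, and let $Z_-$ count the low thresholds with $f<t$. These two counts determine all the remaining indicators.

Comparison with a geometric distribution shows that every nonnegative integer variable $Z$ satisfies
$$H(Z)\le M\,\mathbf EZ-\log(1-e^{-M})\le M\,\mathbf EZ+2e^{-M}.$$
The expectation of $Z_++Z_-$ is the sum of $\mu(t)$ over the remaining thresholds. For each of them, $M\mu(t)\le\sqrt M\,\psi(t)$. Altogether,
$$H(\lfloor f+\xi\rfloor)\le2\sqrt M\sum_{t\in\mathbb Z-\xi}\psi(t)+4e^{-M}.$$
Averaging over $\xi$ turns the sum into $\int\psi$, and Lemma A.4 completes the proof. ∎

## C Details for Theorem 1.8

**Proof of Part 1.** We use two facts from [KKLVZ24].

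- Their Lemma A.1 gives $\Pr_x[\langle w_S,x\rangle<\tau/2]=O(\log(n/\delta')/(\tau^2n))$ with probability at least $1-\delta'$.
- Their Section 3 shows that, with $B=\widetilde\Theta(\tau^{-4}\rho^{-2})$, projecting and rounding $z_B$ is $\rho$-stable for any batch size. The output has error at most $\epsilon$ with probability $1-\delta$, provided that $\mathrm{err}_{\tau/8}(z_B)\le\epsilon/10$ with probability $1-\delta/10$.

It remains to check the last condition for $n=C\epsilon^{-1}\tau^{-2}\log(1/(\epsilon\tau\rho\delta))$. Let $\mathcal L(w)=\mathbf E_x(\tau/2-\langle w,x\rangle)_+$, and let $w_1,\dots,w_B$ be the batch solutions.

By the first fact, $\mathcal L(w_i)\le\epsilon$ for all $i$, except with probability $\delta/20$. By (5.2), the independent variables $\min\{1,\mathcal L(w_i)/\epsilon\}$ have mean at most $\tau/80$. The Chernoff bound shows that their average exceeds $\tau/40$ with probability at most $e^{-\tau B/240}\le\delta/20$.

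Outside these two events, convexity gives $\mathcal L(z_B)\le\epsilon\tau/40$. Hence $\mathrm{err}_{\tau/4}(z_B)\le\epsilon/10$. ∎

**Proof of Part 2.** Let $z$ be the average of $B$ SVM solutions on batches of size $n=\lceil80/(\epsilon\tau^2)\rceil$. Let $s=\lceil32\tau^{-2}\log(20/\epsilon)\rceil$. Define $P_z$ as the law of a vector $\hat z$ with independent coordinates, where $\hat z_i$ is $2/s$ times a sum of $s$ independent signs of mean $z_i/2$. Hoeffding's inequality and Theorem 1.5 give
$$\mathbf E[\mathrm{err}_0(\hat z)]\le\mathbf E[\mathrm{err}_{\tau/2}(z)]+e^{-s\tau^2/32}\le\epsilon/10.$$

*Description.* Split the $d$ coordinates into $\lceil d/\ell\rceil$ blocks of size at most $\ell$. Let $P_z^U$ be the marginal of $P_z$ on a block $U$. Put $\lambda=\log(40d)$ and $R=\lceil20d\lambda^2\rceil$. For every block $U$, every possible value $v$ of $\hat z$ on $U$, and every $j\in[R]$, the statistic has a coordinate
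$$1-\exp(-\lambda P_z^U(v)/R).$$
Round this vector with $A$ equal to the identity and grid width 1. Then $k\le dR(s+1)^\ell$, so $\log k=\widetilde O(\ell)$.

In the notation of Section 4, each rounded coordinate is $0$ or $1$. In each block, the decoder uses the seed to choose a uniform pair $(v,j)$ whose coordinate is $1$. It outputs $v$ on that block, or zero if there is no such pair.

*Correctness.* In each block, the pairs rounded to 1 are distributed as the distinct outcomes of $\mathrm{Poisson}(\lambda)$ independent draws from $P_z^U\times\mathrm{Unif}[R]$. Except with probability $e^{-\lambda}+\lambda^2/(2R)\le1/(20d)$, there is at least one draw and no two draws coincide. The decoder then selects a uniformly random draw.

Its output is therefore within total variation distance $1/20$ of $P_z$. So its error exceeds $\epsilon$ with probability at most $1/10+1/20<1/4$.

*Stability.* Pinsker's inequality gives $\|P_z^U-P_{z'}^U\|_1\le C\sqrt s\,\|z_U-z_U'\|$. Also, $\mathbf E\|z-z'\|^2\le2/B$. By (4.1) and the Cauchy–Schwarz inequality, two executions round differently with probability at most
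$$\lambda\,\mathbf E\sum_U\|P_z^U-P_{z'}^U\|_1\le C\lambda\sqrt{2s\lceil d/\ell\rceil/B}.$$
This is at most $\rho$ for some $B=\widetilde O(\tau^{-4}\rho^{-2}/\ell)$. The total number of samples is $nB=\widetilde O(\epsilon^{-1}\tau^{-6}\rho^{-2}/\ell)$. ∎
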